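# The Price of Limited Social Awareness: With Small Goods, Weak Awareness Goes a Long Way

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair division with social impact, each of $n$ agents has an additive valuation and an additive function measuring how much society gains from the goods they receive. Deligkas et al. showed that, under each of three relaxations of social awareness, fairness may be incompatible with maximum social impact. We ask how much impact each relaxation costs. Suppose that goods are small: none carries more than an inverse-polynomial fraction of an agent's total value or of the maximum impact. Then $\alpha$-approximate awareness, for fixed $\alpha<1$, and the presence of one unaware agent both cost a factor of $\Theta(n)$. Weak social awareness costs only $\Theta(\sqrt n)$. More precisely, we compute in polynomial time an allocation that is fair for weakly aware agents and whose average impact is at least $\frac12-\varepsilon$ times the $\frac23$-power mean of the agents' contributions to the optimum. When these contributions are equal, almost half of the optimum is retained for any number of agents. The constant $\frac12$ is best possible, and the bound is tight up to a constant factor for every vector of contributions. For arbitrary goods, the guarantee holds up to the impact of boundedly many goods, provided that boundedly many may stay unallocated.

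## 1 Introduction

A city has thousands of saplings to hand out to its neighbourhood associations. The associations care about which species they get. The city cares about how many trees survive, and some associations are much better gardeners than others. It would like to favour the good gardeners without provoking complaints that it cannot answer.

Which complaints can it answer? Suppose that an association accepts a neighbour's better bundle only if it would itself achieve less than 90% of what the neighbour achieves with it. This sounds accommodating. However, the second-best gardener may be 90% as good as the best, the third 90% as good as the second, and so on. Each then insists on keeping up with the previous one, and nobody can be favoured. Suppose instead that tolerance grows gradually, so that a neighbour who does twice as well may have a bundle twice as valuable. Now the chain does little harm, because the small concessions along it multiply.

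Both attitudes belong to the model of *fair division with social impact* of Flammini, Greco, and Varricchio [10]. They proved that envy-freeness up to one good (EF1) can cost a factor of $n$ in social impact. They also proved that it costs nothing if the agents are *socially aware*, meaning that they never object to a bundle whose holder makes strictly better use of it. Deligkas, Eiben, Goldsmith, Knop, and Schierreich [9] then proposed three ways to limit this awareness: the two above, called *approximate* and *weak* awareness, and letting some agents be unaware. In all three cases, a fair allocation of maximum impact may fail to exist, and deciding whether one exists is NP-hard.

These results do not distinguish a negligible loss from the loss of almost everything. Our question is therefore: *how much social impact can be guaranteed when social awareness is limited?*

### 1.1 Our Contribution

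We measure the loss by the *price* of a notion, the worst-case ratio between the maximum impact and the best impact of a fair allocation. With only $n$ goods, weak awareness can be useless for a trivial reason (Example 1). Hence, we mainly study *granular* instances, in which every good is small in both value and impact. Table 1 gives an overview.

| Agents | Price | Price if all agents contribute equally to the optimum |
|---|---|---|
| one agent unaware | $n$ (Prop. 1) | not studied |
| $\alpha$-approximately aware, fixed $\alpha<1$ | $\Theta(n)$ (Thm. 5) | $\Theta(n)$ (Thm. 5) |
| weakly aware | between $\frac{\sqrt n+1}{2}$ and $\sqrt n+1$ (Cor. 1) | $2-o(1)$ (Thms. 1, 4) |
| $\theta$-weakly aware, fixed $\theta>0$ | $\Theta(n^{1/(1+\theta)})$ (Cor. 1) | $1+\frac1\theta-o(1)$ (Thms. 1, 4) |
| fully aware | $1$ [10] | $1$ [10] |

*Table 1: Prices on granular instances. The $o(1)$ terms are non-negative and vanish as $n\to\infty$.*

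We treat a family of notions in which an impact ratio of $t>1$ excuses a value ratio of $t^\theta$. The weak awareness of [9] is the case $\theta=1$. Let $o_i$ be the impact of agent $i$ in an optimal allocation, and put

$$\Phi_\theta(o)=n\Big(\frac1n\sum_{i}o_i^{\,r}\Big)^{1/r},\qquad r=\frac{1+\theta}{2+\theta}.$$

Our main result is a polynomial-time algorithm for granular instances that finds a complete, exactly fair allocation with impact at least $(1-\varepsilon)\frac{\theta}{1+\theta}\Phi_\theta(o)$ (Theorem 1). For arbitrary instances, the bound holds up to the impact of boundedly many goods, if boundedly many goods may stay unallocated (Theorem 2).

This power mean is the right benchmark. For every vector $o$, no guarantee above $2\Phi_\theta(o)$ is possible (Theorem 3), and for every $\theta$, the constant $\frac{\theta}{1+\theta}$ is optimal (Theorem 4). In contrast, approximate awareness has a linear price for every vector $o$ (Theorem 5).

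The algorithm rests on a market in which agents earn their budgets through the impact they produce. The market's equilibrium conditions turn out to be monotone, which makes it tractable. Rounding the equilibrium is delicate, because agents of almost equal impact tolerate almost no error. We solve this by separating the comparisons that have a safety margin from those that can be repaired by exchanging bundles.

### 1.2 Related Work

The closest papers are [9] and [10]. For unaware agents, Flammini et al. bound the price of EF1 between $n$ and $O(n^2)$. They obtain $2n$ when the $n$ best goods of each optimal bundle together carry less than half of the optimum, which covers granular instances. To our knowledge, no sublinear bound was known for any of the relaxations in [9]. An allocator with its own preferences was studied earlier by Bu et al. [5].

The price of fairness was introduced in [4, 6]. When the objective is the sum of the agents' own normalized valuations, the price of EF1 is $\Theta(\sqrt n)$ [2, 3]. That result does not apply here, as impacts are neither normalized nor related to the valuations. Weak awareness resembles weighted envy-freeness [7], whose price in cake cutting is studied in [17], but here the weights depend on the bundle being compared. For a single homogeneous resource, sharing in proportion to a power of each agent's merit is familiar from fair auctions [8].

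Our proofs use several known ideas. The link between markets and envy goes back to Varian [15], and budgets that depend on the outcome appear in [11]. We also use averaged gradient steps [16], longest-path potentials from fair division with money [1, 12], vertex rounding [13], and envy-cycle elimination [14]. Flammini et al. already run the last of these on a subgraph of the envy graph.

## 2 Preliminaries

There is a set $N$ of $n\ge2$ agents and a set $M$ of $m$ goods. Agent $i$ has a *valuation* $v_i$ and a *social impact function* $s_i$, both additive and non-negative. An *allocation* $\mathcal A=(A_1,\dots,A_n)$ is a partition of $M$, whereas a *partial allocation* may leave goods out. We write $\mathrm{SI}(\mathcal A)=\sum_i s_i(A_i)$.

Let $s^*(g)=\max_i s_i(g)$, extended additively. The maximum impact is $\mathrm{OPT}=s^*(M)$, which we assume to be positive. Fix an allocation $(O_1,\dots,O_n)$ attaining it. The vector $o$ with $o_i=s_i(O_i)$ is the *profile* of the instance.

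A *fractional allocation* $x$ consists of vectors $x_1,\dots,x_n\in[0,1]^M$ that sum to the all-ones vector. Additive functions extend linearly to such vectors. Statements about running time assume that the input and the fixed parameter $\theta$ are rational.

### 2.1 Solution Concepts

Agent $i$ is *EF1 towards* a bundle $S$ if $S=\emptyset$ or $v_i(A_i)\ge v_i(S\setminus\{g\})$ for some $g\in S$. An unaware agent must be EF1 towards every bundle. An aware agent also accepts certain excuses.

**Definition 1** ([9, 10]). Let $\alpha\in[0,1]$. A (partial) allocation is *$\alpha$-SA-EF1* if, for all $i,j\in N$, agent $i$ is EF1 towards $A_j$ or $s_i(A_j)<\alpha\, s_j(A_j)$. Full social awareness is the case $\alpha=1$.

**Definition 2.** Let $\theta>0$. A (partial) allocation is *$\theta$-WSA-EF1* if, for all $i,j\in N$, agent $i$ is EF1 towards $A_j$ or

$$v_i(A_j)\,s_i(A_j)^\theta\le v_i(A_i)\,s_j(A_j)^\theta. \tag{1}$$

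For $\theta=1$, this is exactly the notion WSA-EF1 of [9]. Throughout, we write $q=1/(1+\theta)$. Then $r=1/(1+q)$ and $\Phi_\theta(o)=n^{-q}\|o\|_r$, where $\|o\|_r=(\sum_i o_i^r)^{1/r}$. In particular,

$$n^{-q}\,\mathrm{OPT}\le\Phi_\theta(o)\le \mathrm{OPT}.$$

The first inequality is tight when one agent produces all of the optimum, and the second when all agents contribute equally.

### 2.2 Measuring the Loss

An agent who has nothing can rarely be excused by (1). For this reason, instances with few goods hide the effect of weak awareness.

**Example 1.** Take $n$ goods, each of value $1$ to everyone. Each good has impact $1$ with agent 1 and a tiny impact $\tau>0$ with any other agent. If someone receives two goods, then another agent receives none and violates Definition 2. Hence, every $\theta$-WSA-EF1 partial allocation has impact at most $1+(n-1)\tau$, while $\mathrm{OPT}=n$.

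**Definition 3.** An instance is *$\delta$-granular* if $v_i(g)\le\delta\, v_i(M)$ and $s^*(g)\le\delta\,\mathrm{OPT}$ for all $i\in N$ and $g\in M$. For a fairness notion, consider the supremum of $\mathrm{OPT}/\max\{\mathrm{SI}(\mathcal A):\mathcal A\text{ is fair}\}$ over all $\delta$-granular instances with $n$ agents. The *price* of the notion is the limit of this supremum as $\delta\to0$.

## 3 Weakly Socially Aware Agents

This section proves our main result.

**Theorem 1.** *For every $\theta>0$, there is a constant $C$ such that the following holds for all $n\ge2$ and $\varepsilon\in(0,1)$. Every $(\varepsilon/n)^C$-granular instance admits a $\theta$-WSA-EF1 allocation $\mathcal A$ with*

$$\mathrm{SI}(\mathcal A)\ge(1-\varepsilon)\,\frac{\theta}{1+\theta}\,\Phi_\theta(o),$$

*and such an allocation can be found in polynomial time.*

We start by normalizing the instance. An agent with the zero valuation never envies anyone, so we may replace their valuation by $s^*$. We then scale so that $\mathrm{OPT}=1$ and $v_i(M)=1$ for all $i$. Put

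$$\kappa=\frac{\varepsilon(1-q)}{4n^2},\qquad b=q+\kappa(1-q),\qquad \vartheta=\frac{1-b}{b},\qquad \zeta=\frac{(1-b)\kappa^2}{n}.$$

Note that $\theta-\vartheta=1/q-1/b\ge\kappa(1-q)$.

Next, we replace each $s_i$ by $(1-\kappa)s_i+\kappa s^*$. This preserves $s^*$ and $o$, ensures $\kappa s^*\le s_i\le s^*$, and raises the impact of any allocation by at most $\kappa$.

Fairness in the new instance implies fairness in the old one. Indeed, suppose that $v_i(A_j)>v_i(A_i)$ and that (1) holds for the new impacts. If $s^*(A_j)=0$, then (1) is trivial for the old impacts. Otherwise, the new ratio $s_i(A_j)/s_j(A_j)$ is below $1$. The old ratio is then no larger, so (1) again holds. From now on, $s_i$ denotes the new function.

**Notation.** In this section, $O^*(\cdot)$ and $\Omega^*(\cdot)$ hide factors of the form $(n/\varepsilon)^{\pm c}$, where $c$ depends only on $\theta$. We use one small parameter $h$, and *the hidden factors never depend on $h$*. We take $1/h=\lceil(n/\varepsilon)^{c'}\rceil$, where $c'=c'(\theta)$ is large enough that each term $O^*(h^{k+1})$ below is negligible against each term $\Omega^*(h^k)$. Finally, we choose $C$ so that the instance is $h^8$-granular. Then $m\ge h^{-8}$, so all these parameters are polynomial in the input size.

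### 3.1 A Market with Earned Budgets

Let $x$ be a fractional allocation with positive entries. We write

$$u_i=v_i(x_i),\qquad \sigma_i=s_i(x_i),\qquad \mathbf s=(s_1,\dots,s_n),\qquad \mathbf z_i=\frac{\mathbf s(x_i)}{\|\mathbf s(x_i)\|},$$

where $\|\cdot\|$ is the Euclidean norm. The *bid* of agent $i$ for good $g$ is

$$F_i(g)=\sigma_i^{1-b}\Big(b\,\frac{v_i(g)}{u_i}+(1-b)\,\frac{s_i(g)}{\sigma_i}\Big)-\zeta\,\langle \mathbf z_i,\mathbf s(g)\rangle .$$

The first term is the marginal willingness to pay of a buyer with utility $v_i^{\,b}s_i^{1-b}$ and budget $\sigma_i^{1-b}$. For $\theta=1$, the budget is thus roughly the square root of the impact that the agent produces. The second term is a small fee modelled on the spherical scoring rule. It will create slack between agents whose bundles have different directions $\mathbf z_i$.

The fee is at most $\zeta\sqrt n\,s^*(g)\le\kappa(1-b)s_i(g)$, and $\sigma_i\le1$. Therefore,

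$$F_i(g)\ge b\,\sigma_i^{1-b}\,\frac{v_i(g)}{u_i}+(1-\kappa)(1-b)\,\sigma_i^{-b}s_i(g)\ge0. \tag{2}$$

Moreover, $F_i(x_i)=\sigma_i^{1-b}-\zeta\|\mathbf s(x_i)\|\le1$. Let $p(g)=\max_iF_i(g)$. We call $x$ an *approximate equilibrium* if

$$p(M)\le\sum_iF_i(x_i)+h^3,$$

that is, if the goods essentially go to the highest bidders.

**Lemma 1.** *An approximate equilibrium exists and can be found in polynomial time.*

*Proof.* Let $X$ be the set of fractional allocations whose entries are all at least $\lambda=h^3/(4n^2)$. Let $F[x]\in\mathbb R^{N\times M}$ be the vector of bids at $x$. It suffices to find $x\in X$ with

$$\langle F[x],y-x\rangle\le\lambda\quad\text{for all }y\in X. \tag{3}$$

Indeed, bids are non-negative, so some $y\in X$ has $\langle F[x],y\rangle\ge(1-n\lambda)p(M)$. As $\sum_iF_i(x_i)\le n$, condition (3) gives $p(M)-\sum_iF_i(x_i)\le(n^2+1)\lambda/(1-n\lambda)\le h^3$.

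We claim that $\langle F[x]-F[y],x-y\rangle\le0$ for all $x,y\in X$. The fee term has this property, since it is the negative gradient of the convex function $\zeta\sum_i\|\mathbf s(x_i)\|$. For the first term, it suffices to check the property for the map

$$G(u,\sigma)=\big(b\,\sigma^{1-b}/u,\ (1-b)\sigma^{-b}\big)$$

on the positive quadrant. The quadratic form of its Jacobian, in the direction $(u\xi,\sigma\psi)$, equals

$$-b\,\sigma^{1-b}\big(\xi^2-(1-b)\xi\psi+(1-b)\psi^2\big).$$

This is non-positive because $(1-b)^2<4(1-b)$, and the claim follows.

On $X$, we have $u_i\ge\lambda$ and $\|\mathbf s(x_i)\|\ge\sigma_i\ge\kappa\lambda$. Hence, one polynomially bounded number $L\ge1$ bounds the diameter of $X$, the norm of $F$, and the Lipschitz constant of $F$. Start anywhere in $X$, and let $x^{t+1}$ be the projection of $x^t+F[x^t]/\sqrt T$ onto $X$. Telescoping $\|x^t-y\|^2$ gives the usual bound [16]

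$$\sum_{t=1}^T\langle F[x^t],y-x^t\rangle\le L^2\sqrt T\quad\text{for all }y\in X.$$

By the claim, the average $x$ of the iterates satisfies $\langle F[y],y-x\rangle\le L^2/\sqrt T$ for all $y\in X$. Applying this to $x+T^{-1/4}(y-x)$ in place of $y$, and using the Lipschitz bound, we get $\langle F[x],y-x\rangle\le2L^3T^{-1/4}$. So (3) holds for a polynomial $T$. Numerical errors in the steps enter the telescoping sum with polynomial coefficients, so polynomial precision suffices. ∎

Fix such an $x$. The next lemma shows that it is both nearly fair and efficient.

**Lemma 2.** *For all $i,k\in N$, the following hold.*

*(a) The numbers $u_i$, $\sigma_i$, and $s_i(x_k)$ are $\Omega^*(1)$.*

*(b)* $\displaystyle \frac{v_i(x_k)}{u_i}\le\Big(\frac{\sigma_k}{s_i(x_k)}\Big)^{\vartheta}\exp\big(O^*(h^3)-\Omega^*(\|\mathbf z_i-\mathbf z_k\|^2)\big).$

*(c)* $\displaystyle (1-\kappa)(1-b)\sum_jo_j\sigma_j^{-b}\le\sum_j\sigma_j^{1-b}+h^3.$

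*Proof.* We have $F_i(M)\le p(M)\le n+1$. By (2), both $(1-\kappa)(1-b)\kappa\,\sigma_i^{-b}$ and $b\,\sigma_i^{1-b}/u_i$ are at most $n+1$. As $1/b\le1+\theta$, this bounds first $\sigma_i$ and then $u_i$ from below. Since $s_i(x_k)\ge\kappa\sigma_k$, we obtain (a).

The numbers $p(x_k)-F_k(x_k)$ are non-negative and sum to at most $h^3$. Hence, $F_i(x_k)\le p(x_k)\le F_k(x_k)+h^3$. We apply the weighted AM–GM inequality to the first term of $F_i(x_k)$, which makes $\sigma_i$ cancel:

$$\Big(\frac{v_i(x_k)}{u_i}\Big)^{b}s_i(x_k)^{1-b}\le\sigma_k^{1-b}-\zeta\|\mathbf s(x_k)\|\big(1-\langle\mathbf z_i,\mathbf z_k\rangle\big)+h^3.$$

Here $1-\langle\mathbf z_i,\mathbf z_k\rangle=\frac12\|\mathbf z_i-\mathbf z_k\|^2$. To get (b), divide by $\sigma_k^{1-b}$, use (a) and $1+t\le e^t$, and raise to the power $1/b$.

Finally, $\sum_jF_j(O_j)\le p(M)\le\sum_j\sigma_j^{1-b}+h^3$, so (2) gives (c). ∎

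### 3.2 Making Room for Rounding

If $s_i(x_k)$ is very close to $\sigma_k$, then any rounding error may break (1), and agent $i$ needs exact EF1. Envy-cycle elimination provides EF1, but it may hand the bundle to $i$, which changes what everyone else tolerates. We therefore choose, for each bundle, a set $N_k$ of admissible holders. All other agents will be excused with a margin, whichever admissible agent ends up holding the bundle.

**Lemma 3.** *In polynomial time, we can find a fractional allocation $y$ and sets $N_1,\dots,N_n\subseteq N$ such that, for all $i,j,k\in N$:*

- **(R1)** $k\in N_k$, *and the numbers $v_i(y_i)$ and $s_i(y_k)$ are $\Omega^*(1)$;*
- **(R2)** *if $i\in N_k$, then $v_i(y_k)\le v_i(y_i)+O^*(h^4)$;*
- **(R3)** *if $i\notin N_k$ and $j\in N_k$, then $v_i(y_k)\le v_i(y_i)\big(s_j(y_k)/s_i(y_k)\big)^\theta-\Omega^*(h^3)$;*
- **(R4)** $\sum_k\min_{j\in N_k}s_j(y_k)\ge\sum_k\sigma_k-O^*(h^3)$.

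*Proof.* Join $i$ and $k$ whenever $\|\mathbf z_i-\mathbf z_k\|\le h$, and call the connected components *classes*. Put

$$a_{ik}=\ln\frac{v_i(x_k)}{u_i}\in[-\infty,\infty),\qquad d_{ik}=\theta\max\Big\{0,\ln\frac{\sigma_k}{s_i(x_k)}\Big\}.$$

By Lemma 2(b), we have $a_{ik}\le(\vartheta/\theta)d_{ik}+O^*(h^3)$. If $i$ and $k$ lie in different classes, then also $a_{ik}\le d_{ik}-\Omega^*(h^2)$.

**Closing small gaps.** Fix $k$ and sort $d_{1k},\dots,d_{nk}$. The smallest is $d_{kk}=0$. Keeping it at $0$, shorten every gap $\gamma$ between consecutive numbers to $\max\{0,\gamma-h^3\}$. The resulting numbers $\bar d_{ik}\ge0$ satisfy $d_{ik}-nh^3\le\bar d_{ik}\le d_{ik}$. If $\bar d_{ik}>\bar d_{jk}$, then $d_{ik}>0$ and some gap between the two numbers lost the full $h^3$. Thus,

$$\bar d_{ik}>\bar d_{jk}\quad\Longrightarrow\quad \bar d_{ik}-\bar d_{jk}\le\theta\ln\frac{s_j(x_k)}{s_i(x_k)}-h^3. \tag{4}$$

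**Reassigning the bundles.** Let $w_{ik}=a_{ik}-\bar d_{ik}$. Then $w_{ii}=0$, and there is a positive $\beta=O^*(h^3)$ such that

$$w_{ik}\le\beta-(1-\vartheta/\theta)\,d_{ik}\quad\text{for all }i,k.$$

Among the permutations that preserve every class, let $\pi$ maximize $\sum_iw_{i\pi(i)}$. This sum is at least $0$. So the numbers $\beta-w_{i\pi(i)}$, which are non-negative, sum to at most $n\beta$. As $1-\vartheta/\theta=\Omega^*(1)$, we conclude that

$$a_{i\pi(i)}\ge-n\beta\qquad\text{and}\qquad d_{i\pi(i)}=O^*(h^3). \tag{5}$$

Define $c_k=\bar d_{\pi^{-1}(k),k}=O^*(h^3)$ and $N_k=\{i\in N:\bar d_{ik}\le c_k\}$. Then $i\in N_{\pi(i)}$ for all $i$.

**Trimming the bundles.** For $i$ and $k$ in the same class, draw an arc from $\pi(i)$ to $k$ of weight $w_{ik}-w_{i\pi(i)}$. By the choice of $\pi$, no cycle has positive weight. Let $\ell_k$ be the maximum weight of a simple, possibly trivial, path ending in $k$. Then $0\le\ell_k\le\sum_i(\beta-w_{i\pi(i)})\le n\beta$, and every arc satisfies $w_{ik}-\ell_k\le w_{i\pi(i)}-\ell_{\pi(i)}$.

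Put $t_k=\exp(-\ell_k-c_k)=1-O^*(h^3)$. Since $c_{\pi(i)}=\bar d_{i\pi(i)}$, the last inequality reads

$$t_k\,v_i(x_k)\le\exp(\bar d_{ik}-c_k)\;t_{\pi(i)}\,v_i(x_{\pi(i)}). \tag{6}$$

We scale each $x_k$ by $t_k$ and share the trimmings equally within each class. That is, for $k$ in a class $Q$, we set

$$y_k=t_kx_k+\frac1{|Q|}\sum_{l\in Q}(1-t_l)\,x_l.$$

This is a fractional allocation, and each of its entries differs from that of $x$ by $O^*(h^3)$.

**Values.** We claim that, for all $i$ and $k$,

$$v_i(y_k)\le\max\{1,\exp(\bar d_{ik}-c_k)\}\;v_i(y_{\pi(i)}). \tag{7}$$

If $i$ and $k$ share a class, this follows from (6), because both bundles received the same share of the trimmings. Otherwise,

$$v_i(y_k)\le v_i(x_k)+O^*(h^3)\le(1-\Omega^*(h^2))\exp(d_{ik})\,u_i.$$

By (5), we have $u_i\le(1+O^*(h^3))\,v_i(y_{\pi(i)})$. Moreover, $d_{ik}\le\bar d_{ik}-c_k+O^*(h^3)$. The margin $\Omega^*(h^2)$ absorbs both errors, which proves (7).

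**Impacts.** The margin in (4) is only $h^3$, so we need a finer estimate for the impact ratios. We have

$$\mathbf s(y_k)=t_k\,\mathbf s(x_k)+\frac1{|Q|}\sum_{l\in Q}(1-t_l)\,\|\mathbf s(x_l)\|\,\mathbf z_l .$$

Within a class, $\|\mathbf z_l-\mathbf z_k\|\le nh$. Replacing every $\mathbf z_l$ by $\mathbf z_k$ therefore changes the right-hand side by $O^*(h^4)$ and turns it into a multiple of $\mathbf s(x_k)$. All coordinates involved are $\Omega^*(1)$, so

$$\frac{s_j(y_k)}{s_i(y_k)}=\big(1\pm O^*(h^4)\big)\frac{s_j(x_k)}{s_i(x_k)}. \tag{8}$$

**Conclusion.** We verify the four properties with $y_{\pi(i)}$ as the bundle of agent $i$. Renaming each pair $(y_{\pi(i)},N_{\pi(i)})$ as $(y_i,N_i)$ then gives the statement.

Property (R1) follows from Lemma 2(a) and (5), and (R2) follows from (7). In (R3), we have $\bar d_{ik}>c_k\ge\bar d_{jk}$. By (4) and (8), the factor in (7) is at most $\exp(-h^3+O^*(h^4))\,(s_j(y_k)/s_i(y_k))^\theta$, and (R1) turns this into the additive margin. Finally, $j\in N_k$ implies $d_{jk}\le c_k+nh^3$, and hence $s_j(y_k)\ge\sigma_k-O^*(h^3)$. This gives (R4).

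The computation needs only a maximum-weight matching and longest paths in a graph without positive cycles. We may round $a_{ik}$, $d_{ik}$, and $t_k$ to within $h^4$, keeping $a_{ii}=d_{ii}=0$, $d_{ik}\ge0$, and $t_k\le1$. This changes the estimates by $O^*(h^4)$, which the statement allows. ∎

### 3.3 Rounding

We now pass to indivisible goods. The next lemma allows a set $P$ of *passive* agents, who are promised one specified good instead of EF1. Theorem 1 needs only $P=\emptyset$. We let $\nu$ range over the $2n$ functions $v_i$ and $s_i$.

**Lemma 4.** *Let $y$ and $N_1,\dots,N_n$ satisfy (R1) and (R2). Let $P\subseteq N$, and let $g_i$, $i\in P$, be distinct goods. In polynomial time, we can partition $M$ into bundles $B_1,\dots,B_n$ and give one to each agent so that:*

1. *the holder of $B_k$ belongs to $N_k$, and each $i\in P$ holds $B_i$, which contains $g_i$;*
2. *each $i\in N_k\setminus P$ is EF1 towards $B_k$;*
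3. *$|\nu(B_k)-\nu(y_k)|=O^*(h^4)$ for all $\nu$ and $k$.*

*Proof.* Let $H=h^{-4}$. Consider the fractional assignments of the goods to $nH$ *blocks* $(k,t)$, with $k\in N$ and $1\le t\le H$, in which block $(k,t)$ has $\nu$-value $\nu(y_k)/H$ for every $\nu$. They form a non-empty polytope defined by non-negativity and $m+2n^2H$ equations. We compute a vertex. It has at most $m+2n^2H$ non-zero entries, so it splits at most $2n^2H$ goods. *List $k$* consists of the unsplit goods of blocks $(k,1),\dots,(k,H)$, in this order, with the goods $g_i$ omitted.

Initially, agent $i$ holds $B_i$, which is $\{g_i\}$ if $i\in P$ and empty otherwise. We maintain a digraph on the bundles. It has an arc from the bundle held by $i$ to $B_k$ if $i\in N_k\setminus P$ and $i$ strictly prefers $B_k$. Whenever there is a cycle, we rotate the holders along it. A good is only ever added to a source of the acyclic digraph.

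Rotations move agents to better admissible bundles and never involve passive agents. A source $B_k$ is not envied by anyone in $N_k\setminus P$. Hence, properties 1 and 2 hold throughout. Between two additions, each agent can improve at most $n-1$ times, so the process takes polynomial time. Since $i\in N_i$, the current bundle $A_i$ of every agent $i$ always satisfies

$$v_i(A_i)\ge v_i(B_i)-h^8. \tag{9}$$

**First phase.** While some source $B_k$ has goods left on list $k$, add the next one to it. Let $f_k=t/H$ for the largest $t\le H$ such that $B_k$ contains all listed goods of its first $t$ blocks. Then

$$|\nu(B_k)-f_k\,\nu(y_k)|\le1/H+(2n^2H+n)h^8=O^*(h^4). \tag{10}$$

By (9) and (10), we have $v_i(A_i)\ge f_i\,v_i(y_i)-O^*(h^4)$. If $i\in N_k$, then (R2) and (10) give $v_i(B_k)\le f_k\,v_i(y_i)+O^*(h^4)$. By (R1), there is thus a positive $\gamma=O^*(h^4)$ with the following property: *if $f_i>f_k+\gamma$, then agent $i$ neither holds $B_k$ nor has an arc to it.*

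When the phase ends, every source $B_k$ has $f_k=1$. Suppose that $f_k<1-n\gamma$ for some $k$. Then $N$ splits into non-empty sets $N^+$ and $N^-$ with $f_i>f_l+\gamma$ for all $i\in N^+$ and $l\in N^-$. By the property above, the agents of $N^+$ hold exactly the bundles indexed by $N^+$, and no arc leaves this set of bundles. A source of the acyclic subgraph induced by the remaining bundles is therefore a source of the whole digraph. Its $f$-value is below $1$, a contradiction.

Hence, all $f_k$ are at least $1-n\gamma$, and (10) gives property 3 at the end of this phase.

**Second phase.** Since $\sum_k\nu(y_k)=\nu(M)$, the goods not yet allocated have total $\nu$-value $O^*(h^4)$ for every $\nu$. We add them to sources one at a time, which preserves all three properties. ∎

*Proof of Theorem 1.* Apply Lemmas 1, 3, and 4, and let $\mathcal A$ be the resulting allocation. Consider an agent $i$ and a bundle $B_k$ with holder $j\in N_k$. If $i\in N_k$, then $i$ is EF1 towards $B_k$.

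Suppose that $i\notin N_k$. By (9) and property 3, we have $v_i(A_i)\ge v_i(y_i)-O^*(h^4)$. By (R1) and property 3, replacing $y_k$ by $B_k$ in the value and the impact ratio of (R3) causes an error of $O^*(h^4)$. The margin $\Omega^*(h^3)$ absorbs both errors, so (1) holds. Thus, $\mathcal A$ is $\theta$-WSA-EF1.

Let $\Sigma=\sum_i\sigma_i\le1$. By (R4) and property 3, the impact of $\mathcal A$ under the *original* functions satisfies

$$\mathrm{SI}(\mathcal A)\ge\Sigma-\kappa-O^*(h^3). \tag{11}$$

Let $r'=1/(1+b)\le r$. Hölder's inequality, applied to $o_i^{r'}=(o_i\sigma_i^{-b})^{r'}\sigma_i^{1-r'}$, gives

$$\|o\|_r\le\|o\|_{r'}\le\Sigma^b\sum_io_i\sigma_i^{-b}.$$

By concavity, $\sum_i\sigma_i^{1-b}\le n^b\Sigma^{1-b}$. Lemma 2(c) now yields $(1-\kappa)(1-b)\|o\|_r\le n^b\Sigma+h^3$. Since $1-b=(1-\kappa)(1-q)$ and $b\le q+\kappa$, we obtain

$$\Sigma\ge(1-\kappa)^2n^{-\kappa}(1-q)\Phi_\theta(o)-h^3\ge(1-q)\Phi_\theta(o)-(2+\ln n)\kappa-h^3.$$

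Together with (11), the total loss is at most $2n\kappa+O^*(h^3)\le\varepsilon(1-q)/n\le\varepsilon(1-q)\Phi_\theta(o)$. As $1-q=\theta/(1+\theta)$, the theorem follows. ∎

### 3.4 Large Goods

If a few goods may stay unallocated, we can drop granularity. Example 1 shows that some additive loss is then unavoidable. The constant $D$ below comes from Ramsey's theorem and is large, but it does not depend on $m$ or on the valuations.

**Theorem 2.** *For all $n\ge2$, $\theta>0$, and $\varepsilon\in(0,1)$, there is a number $D$ such that every instance with $n$ agents admits a $\theta$-WSA-EF1 partial allocation $\mathcal A$ that leaves at most $D$ goods unallocated and satisfies*

$$\mathrm{SI}(\mathcal A)\ge(1-\varepsilon)\,\frac{\theta}{1+\theta}\,\Phi_\theta(o)-D\max_{g}s^*(g).$$

*Proof.* We may assume that $\max_gs^*(g)<\mathrm{OPT}/D$, since otherwise any EF1 allocation works. In particular, $m>D$. Let $\delta$ be the granularity that Theorem 1 requires for $\varepsilon/2$.

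Let the agents pick their favourite remaining goods in round-robin order. Let $g_i^t$ be the pick of agent $i$ in round $t$, and let $R_t$ be the set of goods left after that round. Call a pair of rounds $t<t'$ *good for $i$* if

$$\text{(i)}\ \ v_i(g_i^{t+1})\ge v_i(R_{t'})\qquad\text{or}\qquad\text{(ii)}\ \ v_i(g_i^t)\le\delta\, v_i(R_{t'}).$$

Fix an odd $K\ge 3$ with $\delta(1+\delta)^{(K-3)/2}\ge1$. We claim that any rounds $t_1<\dots<t_K$ contain a pair that is good for $i$. Write $V_l=v_i(R_{t_l})$, and suppose that (ii) fails for all consecutive pairs. Then, for $1<l<K$,

$$V_{l-1}\ge V_l+v_i(g_i^{t_l})\ge(1+\delta)V_{l+1}.$$

Hence, $v_i(g_i^{t_1+1})\ge v_i(g_i^{t_2})>\delta V_3\ge V_K$, and (i) holds for $(t_1,t_K)$.

If every pair of rounds failed for some agent, we could colour each pair by such an agent, and there would be no monochromatic clique of size $K$. So, by Ramsey's theorem, some pair $t<t'\le T$ is good for everyone, where $T$ depends only on $n$ and $\delta$. We take $D\ge nT$, so that these rounds exist.

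Let $P$ be the set of agents satisfying (i), and let $g_i=g_i^{t+1}$ for $i\in P$. We keep only the goods in $M'=R_{t'}\cup\{g_i:i\in P\}$, discarding at most $nT$ goods. We also replace the valuations of the agents in $P$ by $s^*$.

Since $M'\subseteq R_t$, condition (ii) gives $v_j(g)\le\delta\,v_j(M')$ for all $j\notin P$ and $g\in M'$. The discarded goods carry at most an $nT/D$ fraction of $\mathrm{OPT}$. For large $D$, the new instance is therefore $\delta$-granular. Its profile $o'$ also satisfies $\Phi_\theta(o')\ge(1-\varepsilon/2)\Phi_\theta(o)$, because $\Phi_\theta$ is homogeneous, uniformly continuous on $[0,1]^n$, and at least $\mathrm{OPT}/n$ at $o$.

Now run the proof of Theorem 1 on the new instance, with $P$ as the passive agents in Lemma 4. The impact bound and the argument for the agents outside $P$ are unchanged. An agent $i\in P$ holds $g_i$, and every bundle contains at most one good outside $R_{t'}$. By (i), agent $i$ is EF1 towards all bundles under their true valuation. ∎

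## 4 Limits of Weak Social Awareness

We now show that the power mean in Theorem 1 is not an artefact of the market. It is the right quantity for every single profile.

**Theorem 3.** *For all $\theta,\varepsilon,\delta>0$ and every non-zero $o\in\mathbb R_{\ge0}^n$, there is a $\delta$-granular instance with profile $o$ and identical valuations in which every $\theta$-WSA-EF1 partial allocation has impact at most $(2+\varepsilon)\Phi_\theta(o)$.*

*Proof.* Put $V=\sum_jo_j^r$, $\tau=(V/n)^q$, and $\lambda_j=\max\{V/n,o_j^r\}^q\ge\tau$. For a large $K$, the set $O_j$ consists of $K$ goods, each of common value $v(g)=o_j/(K\lambda_j)$. Such a good has impact $\lambda_jv(g)$ with agent $j$ and $\tau v(g)$ with everyone else. The instance is $1/K$-granular and has profile $o$. Since $qr=1-r$, we have $v(O_j)\le o_j^r$, and so $v(M)\le V$.

In a fair partial allocation, some agent $i$ has $v(A_i)\le V/n$. For each $j$, we have $s_i(A_j)\ge\tau v(A_j)$ and $s_j(A_j)\le\lambda_jv(A_j)$. If $i$ is EF1 towards $A_j$, then $v(A_j)\le V/n+V/K$. Otherwise, (1) gives $v(A_j)\le(V/n)(\lambda_j/\tau)^\theta$. In both cases,

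$$s_j(A_j)\le\Big(1+\frac nK\Big)\frac Vn\,\tau^{-\theta}\lambda_j^{1+\theta}=\Big(1+\frac nK\Big)\Big(\frac Vn\Big)^{q}\max\{V/n,o_j^r\}.$$

The maxima sum to at most $2V$, and $V^{1+q}n^{-q}=\Phi_\theta(o)$. ∎

Next, we show that the constant in Theorem 1 cannot be raised. The obstacle is that agents may want exactly the goods of which others make better use.

**Theorem 4.** *For all $\theta,\delta>0$ and $n\ge2$, there is a $\delta$-granular instance with profile $(1,\dots,1)$, and hence $\Phi_\theta(o)=n$, in which every $\theta$-WSA-EF1 partial allocation has impact at most $\frac{\theta}{1+\theta}\,n+3\sqrt n$.*

*Proof.* Each $O_j$ consists of $K\ge\max\{n,1/\delta\}$ goods. For $g\in O_i$, let $v_i(g)=0$ and $s_i(g)=1/K$. For $g\notin O_i$, let $v_i(g)=1/K$ and $s_i(g)=(1-q)/K$.

Given a fair partial allocation, put $a_j=|A_j|/K$, $a_{ji}=|A_j\cap O_i|/K$, and $z_j=a_{jj}/a_j$, with $z_j=0$ if $A_j$ is empty. Then $s_j(A_j)=(1-q)a_j(1+z_j/\theta)$ and $s_i(A_j)\ge(1-q)a_j$. So (1) excuses a value ratio of at most $(1+z_j/\theta)^\theta\le e^{z_j}$. Whichever condition of Definition 2 holds, all $i\ne j$ satisfy

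$$a_i(1-z_i)=v_i(A_i)\ge(a_j-a_{ji})e^{-z_j}-\frac1K\ge a_je^{-z_j}-a_{ji}-\frac1K.$$

Summing over all ordered pairs and dividing by $n-1$, we get

$$\sum_ja_j\,(e^{-z_j}-1+z_j)\le\frac n{n-1}+\frac nK\le3.$$

As $e^{-z}-1+z\ge z^2/3$ on $[0,1]$, we have $\sum_ja_jz_j^2\le9$. The Cauchy–Schwarz inequality gives $\sum_ja_jz_j\le3\sqrt n$. The impact equals $(1-q)\sum_ja_j+q\sum_ja_jz_j$, and the bound follows. ∎

Taking the worst profile determines the order of the price. For the notion of [9], it determines the price up to a factor of two.

**Corollary 1.** *The price of $\theta$-WSA-EF1 lies between $\frac12n^{1/(1+\theta)}$ and $(1+\frac1\theta)\,n^{1/(1+\theta)}$. The price of WSA-EF1 lies between $(\sqrt n+1)/2$ and $\sqrt n+1$.*

*Proof.* The first statement follows from Theorem 1 and from Theorem 3 with $o=(1,0,\dots,0)$. Now let $\theta=1$ and $\tau=1/(\sqrt n+1)$, so that $1+(n-1)\tau=\sqrt n$.

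**Upper bound.** Fix $n$ and let $\varepsilon\to0$ in Section 3. Assume that $\sigma_1$ is the largest $\sigma_i$. Lemma 2(c) gives $(1-\kappa)(1-b)\le\sum_i\sigma_1^b\sigma_i^{1-b}+h^3$, where $b=(1+\kappa)/2$. By Lemma 2(a), we have $(\sigma_1/\sigma_i)^{\kappa/2}\to1$ uniformly over all instances. Hence,

$$1-o(1)\le2\sum_i\sqrt{\sigma_1\sigma_i}\le2\sigma_1+\sum_{i>1}\Big(\tau\sigma_1+\frac{\sigma_i}{\tau}\Big)=(\sqrt n+1)\,\Sigma,$$

and (11) completes the argument.

**Lower bound.** Take $m$ goods of value $1$ to everyone, each with impact $1$ for agent 1 and $\tau$ for the others. Fairness forces $|A_i|\ge\tau|A_1|-1$ for all $i>1$, so $\sqrt n\,|A_1|\le m+n$. The impact is $\tau m+(1-\tau)|A_1|\le2\tau m+n$, while $\mathrm{OPT}=m$. Let $m\to\infty$. ∎

## 5 Approximately Aware and Unaware Agents

The other two relaxations of [9] behave very differently. For approximate awareness, we close the chain from the introduction into a cycle. This makes the obstacle work for every profile.

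**Theorem 5.** *For $0\le\alpha<1$, the price of $\alpha$-SA-EF1 lies between $n(1-\alpha)/(1-\alpha^n)$ and $n$. The lower bound holds even among the instances with any prescribed profile.*

*Proof.* For the upper bound, apply Lemma 4 with $P=\emptyset$, $N_k=N$, and the fractional allocation that splits every good equally. The result is EF1, and its impact is at least $(1/n-o(1))\,\mathrm{OPT}$ as $\delta\to0$.

For the lower bound, index the agents modulo $n$ and let $\mu=(1+\alpha+\dots+\alpha^{n-1})/n$. Each $O_j$ consists of $K$ goods. For $g\in O_j$ and $0\le t<n$, put $s_{j+t}(g)=\alpha^to_j/K$, where $0^0=1$. Then $s_{i+1}\ge\alpha s_i$ for all $i$, and $\sum_is_i=n\mu s^*$. Define the valuations by

$$v_1=n\,s^*,\qquad v_{i+1}=v_i+s_i-\mu s^*.$$

This is consistent modulo $n$, and $s^*\le v_i\le2n\,s^*$ for all $i$. The instance is therefore $2n/K$-granular.

Agent $i+1$ never accepts an excuse from agent $i$, and so must be EF1 towards $A_i$. Hence,

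$$v_{i+1}(A_{i+1})\ge v_i(A_i)+s_i(A_i)-\mu\,s^*(A_i)-\frac{2n}{K}\,\mathrm{OPT}.$$

When we sum over $i$, the values cancel and leave $\mathrm{SI}(\mathcal A)\le(\mu+2n^2/K)\,\mathrm{OPT}$. Let $K\to\infty$. ∎

A single unaware agent is just as damaging, because the aware agents may object to what that agent receives.

**Proposition 1.** *If one agent is unaware and all others are fully socially aware, the price is exactly $n$.*

*Proof.* The EF1 allocation from the previous proof gives the upper bound. For the lower bound, let agent 2 be unaware. Take $m$ goods of value $1$ to everyone, each with impact $1$ for agent 1 and $0$ for the others. Agent 2 requires $|A_1|\le|A_2|+1$. Since $s_2(A_2)=0$, nobody accepts an excuse from agent 2, so $|A_2|\le|A_i|+1$ for all $i$. Thus, the impact is at most $m/n+2$, while $\mathrm{OPT}=m$. ∎

## 6 Discussion

The three relaxations of social awareness look alike as long as one asks for maximum impact. Once the loss is measured on granular instances, they separate. Approximate awareness and a single unaware agent lose a linear factor, as unaware agents do. Weak awareness loses $\Theta(\sqrt n)$, and at most a factor of two when the agents contribute equally to the optimum. We leave three questions open.

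**Goods of Large Value.** Example 1 shows that Theorem 1 needs some restriction on large goods. Theorem 2 handles goods of large value, but it may leave some goods out. Is there always a complete WSA-EF1 allocation with impact $\Omega(\Phi_1(o))$ when the goods are small in impact only?

**The Leading Constant.** Corollary 1 leaves a gap of a factor of two. The market lets even the most productive agent spend half of their budget on value rather than impact. By Theorem 4, such a loss is unavoidable for equal profiles, but it may be avoidable when one agent dominates.

**Almost Full Awareness.** Theorem 5 determines the order of the price for fixed $\alpha$. If $\alpha$ may depend on $n$, it shows that a constant price requires $1-\alpha=O(1/n)$. We do not know whether this condition is also sufficient.

## References

[1] E. Aragones. A derivation of the money Rawlsian solution. *Social Choice and Welfare*, 1995.

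[2] S. Barman, U. Bhaskar, and N. Shah. Optimal bounds on the price of fairness for indivisible goods. *WINE*, 2020. arXiv:2007.06242.

[3] X. Bei, X. Lu, P. Manurangsi, and W. Suksompong. The price of fairness for indivisible goods. *Theory of Computing Systems*, 2021.

[4] D. Bertsimas, V. F. Farias, and N. Trichakis. The price of fairness. *Operations Research*, 2011.

[5] X. Bu, Z. Li, S. Liu, J. Song, and B. Tao. Fair division with allocator's preference. *WINE*, 2023.

[6] I. Caragiannis, C. Kaklamanis, P. Kanellopoulos, and M. Kyropoulou. The efficiency of fair division. *Theory of Computing Systems*, 2012.

[7] M. Chakraborty, A. Igarashi, W. Suksompong, and Y. Zick. Weighted envy-freeness in indivisible item allocation. *ACM Transactions on Economics and Computation*, 2021.

[8] S. Chawla and M. Jagadeesan. Individual fairness in advertising auctions through inverse proportionality. *ITCS*, 2022.

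[9] A. Deligkas, E. Eiben, T.-L. Goldsmith, D. Knop, and Š. Schierreich. Dividing indivisible items for the benefit of all: It is hard to be fair without social awareness. *AAAI*, 2026. arXiv:2511.08160.

[10] M. Flammini, G. Greco, and G. Varricchio. Fair division with social impact. *AAAI*, 2025. arXiv:2412.14818.

[11] J. Garg, T. Tröbst, and V. V. Vazirani. One-sided matching markets with endowments: Equilibria and algorithms. arXiv:2009.10320.

[12] D. Halpern and N. Shah. Fair division with subsidy. *SAGT*, 2019.

[13] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 1990.

[14] R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.

[15] H. R. Varian. Equity, envy, and efficiency. *Journal of Economic Theory*, 1974.

[16] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

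[17] The price of fairness for cake cutting with entitlements. Preprint, arXiv:2612.44728.
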